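\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}_{\psi}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Rigidity and tolerance of the affine ensemble]{The affine ensemble: a
rigidity--tolerance dichotomy, and tolerance for wavelets with a finite first
moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The affine ensemble is the determinantal point process on the half-plane
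$\Cp$ given by the reproducing kernel of the wavelet transform with an
admissible Hardy function $\psi$. We study how its points outside a bounded
set constrain those inside. For every admissible $\psi$, only the number of
inside points can be constrained, and a dichotomy holds: the ensemble is
either number rigid, or it is insertion and deletion tolerant and equivalent
to its reduced Palm measures of all orders. We prove that the second
alternative holds whenever $\int|t||\psi(t)|^{2}dt<\infty$. No analyticity or
rotation invariance of the kernel is needed. If such a $\psi$ is also a
$C^{2}$ vector for the $ax+b$ group, the ensemble is contained in the zero
set of the wavelet transform of an invariant, conditionally Gaussian white
noise. Whether the rigid alternative occurs for some $\psi$ with infinite
first moment is left open.
\end{abstract}

\maketitle

\section{Introduction}

In a determinantal point process (DPP) with a projection kernel, the
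repulsion between points acts at all distances. It can be so strong that the
configuration outside a bounded set determines the number of points inside.
Ghosh and Peres \cite{GP} discovered this \emph{number rigidity} in the
Ginibre ensemble, and showed that nothing else about the inside points is
determined. The hyperbolic counterpart of the Ginibre ensemble, the Bergman
process of Peres and Vir\'{a}g \cite{PV}, behaves in the opposite way.
Holroyd and Soo \cite{HS} proved that it is \emph{insertion and deletion
tolerant}: adding a random point, or emptying a bounded set, produces a law
which is absolutely continuous with respect to the original one.

Abreu, Balazs and Jak\v{s}i\'{c} \cite{ABJ} placed the Bergman process in a
much larger family. To every admissible wavelet $\psi$ in the Hardy space
$H^{2}(\Cp)$ they attached the \emph{affine ensemble} $\XX$, the DPP on $\Cp$
with kernel
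\begin{equation}
K_{\psi}(z,w)=\frac{1}{C_{\psi}}\langle\pi(w)\psi,\pi(z)\psi\rangle,\qquad
\pi(x+is)\psi(t)=s^{-\frac12}\psi\Big(\frac{t-x}{s}\Big).  \label{kernel}
\end{equation}
Its law is invariant under the $ax+b$ group. Laguerre wavelets give the
weighted Bergman processes and the hyperbolic Landau level processes of
\cite{DL}. The variance estimates of \cite{ABJ} show that, under a condition
on the kernel, the number of points in a region has variance comparable to
its area, as for a Poisson process. It is natural to ask whether the
resemblance goes further, that is, whether $\XX$ is tolerant. The variance
alone cannot decide this. The wired spanning forest of a regular tree of
degree at least three is a projection DPP with variance of volume order, and
yet it is number rigid, because its components have one end \cite{BLPS}.

The closest earlier results rely on complex analysis. Bufetov and Qiu
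\cite{BQ} treated weighted Bergman spaces of the disc. Bufetov, Fan and Qiu
\cite{BFQ} proved tolerance and equivalence of all Palm measures for
Bergman spaces, and for $H^{\infty}$-modules of polyanalytic functions, on
domains carrying a non-constant bounded holomorphic function. Their proof
uses the module structure and the real analyticity of the kernel. Equivalence
of Palm measures of the same order is also known for the Ginibre ensemble
\cite{OS} and for a class of integrable kernels \cite{Bu}. A general wavelet
space has none of these structures. When $\psi$ is band-limited away from the
origin, for instance, the kernel (\ref{kernel}) vanishes on an open set.

Our first result, Theorem \ref{dichotomy}, holds for \emph{every} admissible
$\psi$. Given the points outside a bounded set and the number of points
inside, the inside points have an almost everywhere positive density.
Moreover, either $\XX$ is number rigid, or it is tolerant and equivalent to
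its reduced Palm measures of all orders. Our second result, Theorem
\ref{tolerance}, excludes the rigid alternative as soon as
\begin{equation}
\int_{\R}|t|\,|\psi(t)|^{2}\,dt<\infty .  \label{moment}
\end{equation}
This covers all admissible wavelets with $\psi(t)=O(|t|^{-1-\varepsilon})$.
We have not been able to remove (\ref{moment}), and we know of no rigid
affine ensemble. Finally, Theorem \ref{zeros} shows that a tolerant affine
ensemble with a sufficiently smooth wavelet is a subset of the zeros of the
wavelet transform of an invariant white noise, which is Gaussian
conditionally on the ensemble. This is a partial analogue of the theorem of
Peres and Vir\'{a}g outside the holomorphic setting. For that setting see
\cite{BH} and the recent papers \cite{Ab,FGHZ}.

Both main theorems come from the fact that Hardy functions have only positive
frequencies. In Theorem \ref{dichotomy} this replaces analyticity along
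horizontal lines, through an argument in the spirit of the F. and M. Riesz
theorem and of its extension by Forelli \cite{Fo}. Different lines are then
connected by mixing and by the exchange property of bases. In Theorem
\ref{tolerance} it produces a Toeplitz operator of index $-1$ with a
unimodular symbol. Such an index is the Hall conductance of Avron, Seiler and
Simon \cite{ASS}, studied on the hyperbolic plane in \cite{CHMM}. The idea
that a unitary with a Hilbert--Schmidt commutator and a non-zero index
changes the number of fermions comes from the theory of quasi-free states
\cite{CHO}, which Olshanski \cite{Ol} applied to the equivalence problem for
discrete DPPs.

Section 2 collects the background on wavelets, Palm measures and conditional
measures. The three theorems are stated and proved in Section 3, and Section
4 applies them to Laguerre and band-limited wavelets. Three auxiliary
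calculations are deferred to the Appendix.

\section{Background}

\subsection{The wavelet transform and the affine ensemble}

Let $\mathcal{F}$ be the unitary Fourier transform. We identify $H^{2}(\Cp)$
with the space of $f\in L^{2}(\R)$ such that $\mathcal{F}f$ vanishes on
$(-\infty,0)$. The $ax+b$ group $G$ is identified with $\Cp$, so that $x+is$
acts by $z\mapsto x+sz$. Its left Haar measure is $d\mu^{+}=s^{-2}dx\,ds$. We
write $\tau_{a}z=z+a$ for the horizontal translations. A \emph{bounded set}
will always be a relatively compact Borel subset of $\Cp$.

A function $\psi\in H^{2}(\Cp)$ is \emph{admissible} if
\begin{equation*}
0<C_{\psi}:=2\pi\int_{0}^{\infty}|\mathcal{F}\psi(\xi)|^{2}\frac{d\xi}{\xi}
<\infty .
\end{equation*}
Its wavelet transform is $W_{\psi}f(z)=\langle f,\pi(z)\psi\rangle$. The
operator $V=C_{\psi}^{-1/2}W_{\psi}$ is an isometry from $H^{2}(\Cp)$ onto a
closed subspace $\HH$ of $L^{2}(\Cp,\mu^{+})$, and it intertwines $\pi$ with
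the action of $G$ by left translations. The orthogonal projection $P$ onto
$\HH$ has the kernel (\ref{kernel}). The vectors $k_{z}=K_{\psi}(\cdot,z)$
depend continuously on $z$, span a dense subspace of $\HH$, and satisfy
\begin{equation*}
gk_{z}=k_{gz}\quad(g\in G),\qquad
\Vert k_{z}\Vert^{2}=\rho:=\Vert\psi\Vert_{2}^{2}/C_{\psi}.
\end{equation*}
As in \cite{Ly}, we use the exterior powers $\bigwedge^{n}\HH$, normed so
that $\Vert f_{1}\wedge\dots\wedge f_{n}\Vert^{2}=\det(\langle
f_{i},f_{j}\rangle)$.

\begin{definition}
The \textbf{affine ensemble} $\XX$ is the point process on $\Cp$ whose
correlation functions with respect to $\mu^{+}$ are
\begin{equation*}
\rho_{n}(z_{1},\dots,z_{n})=\det\big(K_{\psi}(z_{i},z_{j})\big)
=\Vert k_{z_{1}}\wedge\dots\wedge k_{z_{n}}\Vert^{2}.
\end{equation*}
Its law, a $G$-invariant measure on the space $\Conf$ of locally finite
subsets of $\Cp$, is denoted by $\PP$.
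\end{definition}

In \cite{ABJ} the kernel is rescaled to be $1$ on the diagonal. We keep the
normalization for which it is a projection. The two agree when
$C_{\psi}=\Vert\psi\Vert_{2}^{2}$, which holds for a suitable dilate of any
admissible wavelet.

\subsection{Palm measures}

For $\omega\in\bigwedge^{n}\HH$, let $\PP_{\omega}$ be the measure on $\Conf$
with total mass $\Vert\omega\Vert^{2}$ and correlation functions
\begin{equation}
(w_{1},\dots,w_{m})\mapsto
\Vert\omega\wedge k_{w_{1}}\wedge\dots\wedge k_{w_{m}}\Vert^{2}.  \label{corr}
\end{equation}
Proposition \ref{forms} in the Appendix shows that this measure exists, and
that for each Borel set $A\subset\Conf$ there is a contraction $M_{A}$ of
$\bigwedge^{n}\HH$ with
\begin{equation}
\PP_{\omega}(A)=\Vert M_{A}\omega\Vert^{2}.  \label{quadratic}
\end{equation}
In particular $\omega\mapsto\PP_{\omega}$ is continuous in total variation.
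By (\ref{corr}), the image of $\PP_{\omega}$ under $g\in G$ is
$\PP_{g\omega}$. If $\omega$ is the wedge product of an orthonormal basis of
a subspace $E$, then $\PP_{\omega}$ is the law of the DPP given by the
projection onto $\HH\ominus E$.

For $\omega=k_{z_{1}}\wedge\dots\wedge k_{z_{n}}$ we write
$\PP_{\mathbf z}$, where $\mathbf z=(z_{1},\dots,z_{n})$. By \cite{ST}, this
is $\rho_{n}(\mathbf z)$ times the \emph{reduced Palm measure} at $\mathbf
z$. In other words, the Campbell formula
\begin{equation}
\EE\sum_{\mathbf z}h(\mathbf z,\XX\setminus\mathbf z)
=\iint h(\mathbf z,Y)\,d\PP_{\mathbf z}(Y)\,d(\mu^{+})^{\otimes n}(\mathbf z)
\label{Campbell}
\end{equation}
holds for $h\geq0$, the sum being over $n$-tuples of distinct points of
$\XX$. From (\ref{quadratic}), continuity and linearity we obtain
\begin{equation}
\PP_{\mathbf z}(A)=0\text{ for a.e. }\mathbf z\in(\Cp)^{n}
\quad\Longrightarrow\quad
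\PP_{\omega}(A)=0\text{ for all }\omega\in{\textstyle\bigwedge^{n}}\HH .
\label{span}
\end{equation}
We write $\ll$, $\sim$ and $\perp$ for absolute continuity, equivalence and
singularity of measures.

\subsection{Conditional measures}

We need three theorems of Bufetov, Qiu and Shamov \cite[Lemma 1.11, Theorems
1.7 and 1.5]{BQS}, valid for all locally trace class projection kernels.

\begin{enumerate}
\item For bounded $\Omega$, the conditional law of $\XX\cap\Omega$ given
$\XX\setminus\Omega$ is almost surely determinantal, and its kernel is a
positive trace class contraction of $L^{2}(\Omega,\mu^{+})$.

\item The tail $\sigma$-algebra of $\PP$ is trivial.

\item Almost surely, $\{k_{z}:z\in\XX\}$ spans a dense subspace of $\HH$.
\end{enumerate}

By (2), $\PP$ is mixing, hence ergodic, under horizontal translations. Thus,
for every finite measure $\sigma\ll\PP$ and every Borel set $A$,
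\begin{equation}
\lim_{l\rightarrow\infty}(\tau_{l}\sigma)(A)=\sigma(\Conf)\,\PP(A).
\label{mixing}
\end{equation}

Let $\Omega$ be bounded, with $\mu^{+}(\Omega)>0$. Let $\Lambda_{\Omega}$ be
the product of the measure $\sum_{n}\frac{1}{n!}(\mu^{+})^{\otimes n}$ on
finite subsets of $\Omega$ with the law of $\XX\setminus\Omega$. It is a
finite measure on $\Conf$, and
\begin{equation}
\int\sum_{z\in Y\cap\Omega}h(z,Y\setminus z)\,d\Lambda_{\Omega}(Y)
=\int_{\Omega}\int h(z,Z)\,d\Lambda_{\Omega}(Z)\,d\mu^{+}(z).  \label{Mecke}
\end{equation}
Denote by $\lambda_{i}$ the non-zero eigenvalues of the conditional kernel in
(1) and by $\varphi_{i}$ corresponding orthonormal eigenfunctions. Let
$a_{\Omega}<\infty$ be the multiplicity of the eigenvalue $1$, and
$b_{\Omega}\leq\infty$ the rank. All of these depend only on the
configuration outside $\Omega$. A DPP with a trace class kernel is a mixture
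of projection DPPs, each eigenfunction being kept independently with
probability $\lambda_{i}$ \cite[Theorem 4.5.3]{HKPV}. Hence
$\PP=j_{\Omega}\Lambda_{\Omega}$, where
\begin{equation}
j_{\Omega}(X)=\sum_{\#I=\#(X\cap\Omega)}\ \prod_{i\in I}\lambda_{i}
\prod_{i\notin I}(1-\lambda_{i})\,
\big|\det\big(\varphi_{i}(z)\big)_{i\in I,\,z\in X\cap\Omega}\big|^{2}.
\label{Janossy}
\end{equation}
The conditional probability of having $n$ points in $\Omega$ is positive
exactly when $a_{\Omega}\leq n\leq b_{\Omega}$. Comparing (\ref{Campbell})
with (\ref{Mecke}) gives
\begin{equation}
\PP_{\mathbf z}=j_{\Omega}(\,\cdot\cup\mathbf z)\,\Lambda_{\Omega}
\qquad\text{for a.e. }\mathbf z\in\Omega^{n}.  \label{PalmDensity}
\end{equation}

\begin{definition}
The ensemble $\XX$ is \textbf{number rigid} if, for every bounded $\Omega$,
the number $\#(\XX\cap\Omega)$ is almost surely a measurable function of
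$\XX\setminus\Omega$. It is \textbf{tolerant} if $\PP\sim\Lambda_{\Omega}$
for every bounded $\Omega$ of positive measure.
\end{definition}

Tolerance says that the conditional law in $\Omega$ is almost surely
equivalent to the law of a Poisson process on $\Omega$. It implies insertion
and deletion tolerance in the sense of \cite{HS}.

\section{Rigidity and tolerance of the affine ensemble}

\subsection{Horizontal translations}

We begin with the substitute for analyticity of the kernel.

\begin{proposition}
\label{Riesz}
Let $\psi$ be admissible and $0\neq\omega\in\bigwedge^{n}\HH$. All horizontal
translates of $\PP_{\omega}$ are equivalent. Consequently, either
$\PP\perp\PP_{\omega}$ or $\PP\ll\PP_{\omega}$.
\end{proposition}

\begin{proof}
Assume $\Vert\omega\Vert=1$. On the Fourier side, $\tau_{x}$ multiplies a
Hardy function by $e^{-ix\xi}$ with $\xi\geq0$. So $\tau_{x}=e^{-ixD}$ on
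$\bigwedge^{n}\HH$, with $D\geq0$ self-adjoint. The function
$\omega_{\zeta}=e^{i\zeta D}\omega$ is therefore bounded and continuous for
$\im\zeta\geq0$ and holomorphic for $\im\zeta>0$. Write
$\nu_{\zeta}=\PP_{\omega_{\zeta}}$. For real $x$, the measures $\nu_{x}$ are
the translates of $\PP_{\omega}$.

Fix $\zeta\in\Cp$, with Poisson kernel $p_{\zeta}$, and a Borel set $A$ with
$\nu_{\zeta}(A)>0$. Let $e$ be the unit vector in the direction of
$M_{A}\omega_{\zeta}$. Jensen's inequality for the bounded holomorphic
function $\zeta'\mapsto\langle M_{A}\omega_{\zeta'},e\rangle$, together with
(\ref{quadratic}), gives
\begin{equation*}
\log\nu_{\zeta}(A)\leq\int_{\R}\log\nu_{x}(A)\,p_{\zeta}(x)\,dx .
\end{equation*}
Hence, for every finite Borel partition $\mathcal{A}$ of $\Conf$,
\begin{equation*}
\int_{\R}\Big[\sum_{A\in\mathcal{A}}\nu_{\zeta}(A)
\log\frac{\nu_{\zeta}(A)}{\nu_{x}(A)}\Big]p_{\zeta}(x)\,dx\leq0 .
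\end{equation*}
The bracket is at least $-1/e$. Along a refining sequence of partitions
generating the Borel sets it increases to the relative entropy of
$\nu_{\zeta}$ with respect to $\nu_{x}$, which is infinite unless
$\nu_{\zeta}\ll\nu_{x}$. By monotone convergence, $\nu_{\zeta}\ll\nu_{x}$ for
almost every $x$.

Choose one $x$ for which this holds for all $\zeta$ in a countable dense
subset of $\Cp$. By continuity in total variation, $\nu_{x'}\ll\nu_{x}$ for
every real $x'$. Translating this relation shows that every translate
dominates all the others.

It follows that the set where the absolutely continuous part of
$\PP_{\omega}$ has positive density with respect to $\PP$ is translation
invariant up to $\PP$-null sets. By ergodicity it has probability $0$ or $1$.
\end{proof}

\subsection{The dichotomy}

The next result requires nothing beyond admissibility. Its first part is the
analogue, for all affine ensembles, of properties proved for the Ginibre
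ensemble in \cite{GP,OS}.

\begin{theorem}
\label{dichotomy}
Let $\psi$ be admissible.

\begin{enumerate}
\item[(a)] The measures $\PP_{z}$, $z\in\Cp$, are mutually equivalent. For
every bounded $\Omega$ of positive measure, up to a $\Lambda_{\Omega}$-null
set,
\begin{equation}
\{X:j_{\Omega}(X)>0\}=\{X:a_{\Omega}\leq\#(X\cap\Omega)\leq b_{\Omega}\}.
\label{support}
\end{equation}
Thus, given $\XX\setminus\Omega$ and $\#(\XX\cap\Omega)=n$, the points in
$\Omega$ have an almost everywhere positive density on $\Omega^{n}$.

\item[(b)] The ensemble $\XX$ is either number rigid or tolerant.

\item[(c)] If $\XX$ is tolerant, then $\PP_{\omega}\sim\PP$ for every $n$ and
every non-zero $\omega\in\bigwedge^{n}\HH$. In particular, $\PP$ is
equivalent to its reduced Palm measure at every $\mathbf z$ with
$\rho_{n}(\mathbf z)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{Riesz} gives $\PP_{z}\sim\PP_{w}$ when $\im z=\im w$. The
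first three steps compare different heights. The idea is that, if some height
were forbidden to a point of the configuration, then moving one very distant
point would lift the prohibition. This is incompatible with the approximation
of events by local events.

\smallskip
\emph{Step 1: allowed heights.} Let $(e_{m})$ be an orthonormal basis of
$\HH$ and $\Lambda=\sum_{m}2^{-m}\PP_{e_{m}}$. By (\ref{quadratic}),
$\PP_{z}\ll\Lambda$ for all $z$. Choose a jointly measurable density
$r(s,Y)$ of $\PP_{is}$ with respect to $\Lambda$, and put
\begin{equation*}
S(Y)=\{s>0:r(s,Y)>0\}.
\end{equation*}
For every $w$, the measure $\PP_{w}$ is equivalent to the restriction of
$\Lambda$ to $\{Y:\im w\in S(Y)\}$. Let $\Omega$ be bounded. For almost every
$(z,w)\in\Omega^{2}$ and $\Lambda_{\Omega}$-almost every $Y$ with
$j_{\Omega}(Y\cup z)>0$,
\begin{equation}
\im w\in S(Y)\quad\Longleftrightarrow\quad j_{\Omega}(Y\cup w)>0 .
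\label{allowed}
\end{equation}
Indeed, by (\ref{PalmDensity}), each side describes up to a $\PP_{z}$-null
set the part of $\PP_{z}$ which is absolutely continuous with respect to
$\PP_{w}$.

\smallskip
\emph{Step 2: moving a distant point.} By continuity in total variation,
there is a compact rectangle $R=[-\delta,\delta]+iJ$, with $i$ in its
interior, such that the minimum of any three of the measures $\PP_{z}$, $z\in
R$, has mass at least $\rho/2$. Fix a bounded set $\Omega_{0}$ and define,
for $t>0$,
\begin{equation*}
E_{t}(X)=\{z\in X\cap\Omega_{0}:t\in S(X\setminus z)\}.
\end{equation*}
For integers $l$ so large that $\tau_{l}R$ is disjoint from $\Omega_{0}$,
consider the finite measure
\begin{equation*}
dm_{l}(v,v',Y)=d\min(\PP_{v},\PP_{v'})(Y)\,d\mu^{+}(v)\,d\mu^{+}(v'),
\qquad v,v'\in\tau_{l}R,
\end{equation*}
and write $X=Y\cup v$ and $X'=Y\cup v'$. We claim that, for almost every
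$t\in J$ and $m_{l}$-almost every $(v,v',Y)$,
\begin{equation}
t\in S(Y)\ \text{ and }\ E_{\im v'}(X)\not\subset E_{t}(X)
\quad\Longrightarrow\quad E_{t}(X)\neq E_{t}(X').  \label{pivotal}
\end{equation}

To see this, take $\Omega=\Omega_{0}\cup\tau_{l}R$ and $j=j_{\Omega}$. By
(\ref{PalmDensity}), $m_{l}$ has density $\min(j(X),j(X'))$ with respect to
$\mu^{+}\otimes\mu^{+}\otimes\Lambda_{\Omega}$. So we may assume $j(X)>0$ and
$j(X')>0$. By (\ref{Mecke}), for almost every $w\in\tau_{l}R$ and
$m_{l}$-almost every $(v,v',Y)$, the exceptional sets in (\ref{allowed}) and
in Proposition \ref{exchange} of the Appendix are avoided in what follows,
for every $z\in Y\cap\Omega_{0}$. Put $t=\im w$. Suppose that $t\in S(Y)$ and
$z\in E_{\im v'}(X)\setminus E_{t}(X)$, and let $Z=Y\setminus z$. Then
\begin{equation*}
t\in S(Z\cup z),\qquad\im v'\in S(Z\cup v),\qquad t\notin S(Z\cup v).
\end{equation*}
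Since $j(Z\cup\{z,v\})>0$, (\ref{allowed}) turns these relations into
\begin{equation*}
j(Z\cup\{z,w\})>0,\qquad j(Z\cup\{v,v'\})>0,\qquad j(Z\cup\{v,w\})=0 .
\end{equation*}
Proposition \ref{exchange} gives $j(Z\cup\{v',w\})>0$. Since
$j(Z\cup\{z,v'\})>0$, another use of (\ref{allowed}) yields $t\in S(Z\cup
v')$. Thus $z\in E_{t}(X')$, which proves (\ref{pivotal}).

\smallskip
\emph{Step 3: letting $l\rightarrow\infty$.} By (\ref{Campbell}), the
distributions of $X$ and of $X'$ under $m_{l}$ are bounded by
$\mu^{+}(R)\,\#(\,\cdot\cap\tau_{l}R)\,\PP$. By the Cauchy--Schwarz
inequality and invariance, they give mass at most $C\,\PP(A)^{1/2}$ to any
event $A$, with $C$ independent of $l$. Fix $t$ and $\varepsilon>0$. As
$E_{t}(X)$ is a measurable choice of a subset of the finite set
$X\cap\Omega_{0}$, it agrees outside an event of probability $\varepsilon$
with a function of $X\cap\Omega_{1}$, for some bounded $\Omega_{1}$. For
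large $l$ the configurations $X$ and $X'$ coincide on $\Omega_{1}$. Hence
\begin{equation}
\lim_{l\rightarrow\infty}m_{l}\big(E_{t}(X)\neq E_{t}(X')\big)=0 .
\label{local}
\end{equation}

Next we estimate from below the measure of the left side of (\ref{pivotal}).
For $v'\in R$ and $t\in J$, let $\sigma_{v',t}$ be the image under
$(v,Y)\mapsto Y\cup v$ of the measure
\begin{equation*}
\mathbf 1_{R}(v)\,d\min(\PP_{v},\PP_{v'},\PP_{it})(Y)\,d\mu^{+}(v).
\end{equation*}
Then $\sigma_{v',t}\ll\PP$ by (\ref{Campbell}), and its mass is at least
$\rho\,\mu^{+}(R)/2$. The translate $\tau_{l}\PP_{it}=\PP_{l+it}$ is carried
by $\{Y:t\in S(Y)\}$. Writing $A_{s,t}=\{X:E_{s}(X)\not\subset E_{t}(X)\}$,
we therefore deduce from (\ref{pivotal}) that
\begin{equation*}
\int_{J}\int_{R}(\tau_{l}\sigma_{v',t})(A_{\im v',t})\,d\mu^{+}(v')\,dt
\leq\int_{J}m_{l}\big(E_{t}(X)\neq E_{t}(X')\big)\,dt .
\end{equation*}
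By (\ref{mixing}), (\ref{local}) and dominated convergence, $\PP(A_{s,t})=0$
for almost every $(s,t)\in J^{2}$.

Let $\Omega_{0}$ run through a sequence exhausting $\Cp$. By
(\ref{Campbell}), for almost every $(s,t)\in J^{2}$ the set $\{Y:s\in S(Y),\
t\notin S(Y)\}$ is $\PP_{z}$-null for almost every $z$. By (\ref{span}) it is
$\Lambda$-null, which means that $\PP_{is}\ll\PP_{it}$. By symmetry,
$\PP_{is}\sim\PP_{it}$ for almost every $(s,t)\in J^{2}$. Dilation invariance
shows that $\{s>0:\PP_{is}\sim\PP_{i}\}$ is a multiplicative group containing
almost every point of a neighbourhood of $1$. It is thus all of $(0,\infty)$,
and all the measures $\PP_{z}$ are equivalent.

By (\ref{PalmDensity}), the conditions $j_{\Omega}(Y\cup z)>0$ and
$j_{\Omega}(Y\cup w)>0$ are now equivalent for almost every $(z,w,Y)$. So,
for almost every outside configuration, the indicator of $\{j_{\Omega}>0\}$
on $\Omega^{n}$ is almost everywhere independent of each of its variables,
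and hence almost everywhere constant. This proves (\ref{support}) and part
(a).

\smallskip
\emph{Step 4: proof of} (b). Put $\nu=\PP_{i}$. Suppose first that
$\nu\perp\PP$. Then $j_{\Omega}(Y)\,j_{\Omega}(Y\cup w)=0$ almost everywhere,
by (a) and (\ref{PalmDensity}). In view of (\ref{support}), this forces
$a_{\Omega}=b_{\Omega}$ almost surely. Hence $\#(\XX\cap\Omega)=a_{\Omega}$,
and $\XX$ is number rigid.

Otherwise $\PP\ll\nu$, by Proposition \ref{Riesz}. Then $j_{\Omega}(Y)>0$
implies $j_{\Omega}(Y\cup w)>0$ almost everywhere, so $b_{\Omega}=\infty$
almost surely. It remains to prove that $a_{\Omega}=0$.

Choose a Borel set $A$ with $\PP(A)=1$ and $\nu|_{A}\ll\PP$. Then $\nu(A)>0$,
and these two properties determine $A$ up to a $\nu$-null set. Call $z\in X$
\emph{removable} if $X\setminus z\in A$. By (\ref{Campbell}) and (a), another
choice of $A$ almost surely gives the same removable points. Every translate
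of $A$ is a possible choice. So is $\{j_{\Omega}>0\}$, because
$\nu\ll\Lambda_{\Omega}$. By (\ref{support}), almost surely, for every
$z\in\XX\cap\Omega$,
\begin{equation}
z\text{ is removable}\quad\Longleftrightarrow\quad
\#(\XX\cap\Omega)>a_{\Omega}.  \label{removable}
\end{equation}
The right side does not involve $z$. Letting $\Omega$ exhaust $\Cp$, we see
that almost surely either all points are removable or none is. The event that
all points are removable is translation invariant up to null sets, and it has
positive probability since $\nu(A)>0$. By ergodicity it has probability one.
The value $\#(\XX\cap\Omega)=a_{\Omega}$ has positive conditional
probability, so (\ref{removable}) forces $a_{\Omega}=0$ almost surely. By
(\ref{support}), $\PP\sim\Lambda_{\Omega}$.

\smallskip
\emph{Step 5: proof of} (c). If $\XX$ is tolerant, (\ref{PalmDensity}) gives
$\PP_{\mathbf z}\ll\PP$ for almost every $\mathbf z$. By (\ref{span}),
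$\PP_{\omega}\ll\PP$ for all $\omega$. For $\omega\neq0$ the converse
relation follows from Proposition \ref{Riesz}.
\end{proof}

\begin{remark}
By (\ref{support}), the law of every affine ensemble is quasi-invariant under
all compactly supported diffeomorphisms of $\Cp$.
\end{remark}

\subsection{Wavelets with a finite first moment}

Multiplying a subspace of $L^{2}(\Cp,\mu^{+})$ by a unimodular function does
not change its DPP. We will use a unimodular function which, up to a
Hilbert--Schmidt error, maps $\HH$ onto a hyperplane of $\HH$.

\begin{theorem}
\label{tolerance}
Let $\psi$ be admissible, with $\int_{\R}|t||\psi(t)|^{2}dt<\infty$. Then
$\XX$ is tolerant. In particular, it is not number rigid, and its law is
equivalent to its reduced Palm measure at $(z_{1},\dots,z_{n})$ whenever
$\pi(z_{1})\psi,\dots,\pi(z_{n})\psi$ are linearly independent.
\end{theorem}

\begin{proof}
By Theorem \ref{dichotomy}, it suffices to show that $\XX$ is not number
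rigid.

\smallskip
\emph{Step 1: the index.} Put
\begin{equation}
u(t)=\frac{t-i}{t+i},\qquad U(x+is)=u(x).  \label{symbol}
\end{equation}
Multiplication by $U$ is unitary on $L^{2}(\Cp,\mu^{+})$. Multiplication by
$u$ is an isometry of $H^{2}(\Cp)$ onto the hyperplane of functions vanishing
at $i$, so it has Fredholm index $-1$. By Proposition \ref{HS} in the
Appendix, $UV-Vu$ is a Hilbert--Schmidt operator. Consider the Toeplitz
operator $T=PU|_{\HH}$. From
\begin{equation*}
V^{\ast}TV=u+V^{\ast}(UV-Vu),\qquad(I-P)UV=(I-P)(UV-Vu),
\end{equation*}
we see that $T$ is Fredholm of index $-1$, and that
$I-T^{\ast}T=P\overline{U}(I-P)U|_{\HH}$ is positive and of trace class.

Let $n=\dim\ker T$, so that $\dim\ker T^{\ast}=n+1$. Diagonalizing
$T^{\ast}T$, we find orthonormal bases $(e_{m})$ of $\HH\ominus\ker T$ and
$(f_{m})$ of $\HH\ominus\ker T^{\ast}$ such that
\begin{equation*}
Te_{m}=c_{m}f_{m},\qquad0<c_{m}\leq1,\qquad\sum_{m}(1-c_{m}^{2})<\infty .
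\end{equation*}
In particular $c:=\prod_{m}c_{m}>0$. Let $\omega\in\bigwedge^{n}\HH$ and
$\omega'\in\bigwedge^{n+1}\HH$ be wedge products of orthonormal bases of
$\ker T$ and $\ker T^{\ast}$, with $\omega=1$ if $n=0$.

\smallskip
\emph{Step 2: $\PP_{\omega}$ and $\PP_{\omega'}$ are not singular.} On
$(\Cp)^{N}$ define
\begin{equation*}
\Phi_{N}(\mathbf z)=\frac{\det(e_{m}(z_{l}))_{m,l\leq N}}{\sqrt{N!}},\qquad
\Phi_{N}'(\mathbf z)=\frac{\det(f_{m}(z_{l}))_{m,l\leq N}}{\sqrt{N!}}.
\end{equation*}
The DPPs $\mathbb{Q}_{N}$ and $\mathbb{Q}_{N}'$ of the spans of
$e_{1},\dots,e_{N}$ and of $f_{1},\dots,f_{N}$ have the densities
$|\Phi_{N}|^{2}$ and $|\Phi_{N}'|^{2}$. Since $|U|=1$, the Cauchy--Binet
formula gives
\begin{equation*}
\int|\Phi_{N}||\Phi_{N}'|
\geq\Big|\int\prod_{l\leq N}U(z_{l})\,\Phi_{N}\overline{\Phi_{N}'}\Big|
=\big|\det(\langle Ue_{m},f_{l}\rangle)_{m,l\leq N}\big|
=\prod_{m\leq N}c_{m}\geq c .
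\end{equation*}
By the Cauchy--Schwarz inequality,
$|\mathbb{Q}_{N}(A)-\mathbb{Q}_{N}'(A)|\leq\sqrt{1-c^{2}}$ for every event
$A$. As $N\rightarrow\infty$, the $m$-point correlation functions of
$\mathbb{Q}_{N}$ and $\mathbb{Q}_{N}'$ are bounded by $\rho^{m}$ and converge
pointwise to those of $\PP_{\omega}$ and $\PP_{\omega'}$. By
(\ref{inversion}) below, the restrictions to bounded sets converge in total
variation. Hence
\begin{equation}
|\PP_{\omega}(A)-\PP_{\omega'}(A)|\leq\sqrt{1-c^{2}}<1  \label{overlap}
\end{equation}
for all events depending on a bounded set, and by approximation for all Borel
sets $A$.

\smallskip
\emph{Step 3: conclusion.} Suppose that $\XX$ is number rigid. Let
$\Omega_{l}$ be the hyperbolic disc of center $i$ and radius $l\in\mathbb N$.
Choose measurable functions $N_{l}$ such that, almost surely,
$\#(\XX\cap\Omega_{l})=N_{l}(\XX\setminus\Omega_{l})$ for all $l$. The Borel
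sets
\begin{equation*}
A_{p}=\{Y:\#(Y\cap\Omega_{l})=N_{l}(Y\setminus\Omega_{l})-p
\text{ for all large }l\},\qquad p=0,1,2,\dots,
\end{equation*}
are disjoint. Almost surely, the removal of any $p$ points from $\XX$ gives a
configuration in $A_{p}$. By (\ref{Campbell}) and (\ref{span}),
$\PP_{\omega}(A_{n})=1$ and $\PP_{\omega'}(A_{n+1})=1$. This contradicts
(\ref{overlap}).
\end{proof}

Tolerance has a consequence for wavelet systems sampled at the ensemble.

\begin{corollary}
Let $\psi$ be admissible and satisfy (\ref{moment}). Almost surely, for every
bounded $\Omega$, the system $\{\pi(z)\psi:z\in\XX\setminus\Omega\}$ is
complete in $H^{2}(\Cp)$.
\end{corollary}

\begin{proof}
Completeness holds $\PP$-almost surely, by (3) in Section 2.3. The law of
$\XX\setminus\Omega_{l}$ is absolutely continuous with respect to $\PP$ for
every $l$, and each bounded set lies in some $\Omega_{l}$.
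\end{proof}

\begin{remark}
A Euclidean Landau level also carries a Toeplitz operator with unimodular
symbol and non-zero index \cite{ASS}, but the corresponding commutator is not
Hilbert--Schmidt. This is the point at which the proof of Theorem
\ref{tolerance} fails for the Ginibre ensemble.
\end{remark}

\subsection{Zeros of the wavelet transform of white noise}

By a \emph{white noise} we mean a formal series
$\NN=\sum_{m}\eta_{m}h_{m}$, where $(h_{m})$ is an orthonormal basis of
$H^{2}(\Cp)$ and the random variables $\eta_{m}$ are centered and
orthonormal. They are not required to be independent. The series
\begin{equation*}
\langle f,\NN\rangle=\sum_{m}\langle f,h_{m}\rangle\overline{\eta_{m}},
\qquad W_{\psi}\NN(z)=\sum_{m}\eta_{m}W_{\psi}h_{m}(z)
\end{equation*}
converge in mean square for every $f\in H^{2}(\Cp)$ and $z\in\Cp$.

\begin{theorem}
\label{zeros}
Let $\psi$ be admissible. Assume that $\XX$ is tolerant, as is the case under
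(\ref{moment}), and that $z\mapsto\pi(z)\psi$ is of class $C^{2}$ with values
in $L^{2}(\R)$. Then $\XX$ can be coupled with a white noise $\NN$ such that:

\begin{enumerate}
\item[(a)] conditionally on $\XX$ the noise is Gaussian, and the joint law of
$(\XX,\NN)$ is $G$-invariant;

\item[(b)] $W_{\psi}\NN$ has a continuous version, which almost surely
vanishes at every point of $\XX$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{dichotomy}(c), $\PP_{Vf}\ll\PP$ for all $f\in H^{2}(\Cp)$. By
(\ref{quadratic}) and polarization, there is a bounded sesquilinear form $L$
on $H^{2}(\Cp)$, with values in $L^{1}(\PP)$, such that
\begin{equation*}
L(f,f)=\frac{d\PP_{Vf}}{d\PP},\qquad\EE\,L(f,f')=\langle f,f'\rangle .
\end{equation*}
Testing on rational combinations shows that the matrix $(L(h_{m},h_{l}))$ is
almost surely positive semidefinite. Given $\XX$, let $(\eta_{m})$ be a
centered, circularly symmetric complex Gaussian sequence with
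$\EE[\overline{\eta_{m}}\eta_{l}\mid\XX]=L(h_{m},h_{l})$. Then $\NN$ is a
white noise. Given $\XX$, the family $\langle f,\NN\rangle$ is circularly
symmetric Gaussian with covariance $L$. Since $\PP_{V\pi(g)f}$ is the image
of $\PP_{Vf}$ under $g$, this description is $G$-covariant, which proves (a).

For $|\gamma|\leq2$, the sum
$\sum_{m}|\partial^{\gamma}W_{\psi}h_{m}(z)|^{2}
=\Vert\partial^{\gamma}_{z}\pi(z)\psi\Vert_{2}^{2}$ is locally bounded. As
the $\eta_{m}$ are orthonormal, the series for $W_{\psi}\NN$ converges in
mean square in the Sobolev space $W^{2,2}$ of each bounded disc. Its sum is
therefore continuous. Moreover $V\pi(w)\psi=C_{\psi}^{1/2}k_{w}$, so
\begin{equation*}
\EE\big[|W_{\psi}\NN(w)|^{2}\mid\XX\big]=C_{\psi}\frac{d\PP_{w}}{d\PP}.
\end{equation*}
The first correlation function of $\PP_{w}$ is
$\rho^{2}-|K_{\psi}(\cdot,w)|^{2}$. Let $D(z,r)$ be the hyperbolic disc of
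radius $r$, and $v_{r}$ its area. For bounded $\Omega$ we obtain
\begin{multline*}
\EE\sum_{z\in\XX\cap\Omega}\frac{1}{v_{r}}\int_{D(z,r)}|W_{\psi}\NN|^{2}\,d\mu^{+}\\
=\frac{C_{\psi}\,\mu^{+}(\Omega)}{v_{r}}\int_{D(i,r)}
\big(\rho^{2}-|K_{\psi}(i,w)|^{2}\big)\,d\mu^{+}(w).
\end{multline*}
The right side tends to $0$ with $r$. By Fatou's lemma,
$\EE\sum_{z\in\XX\cap\Omega}|W_{\psi}\NN(z)|^{2}=0$.
\end{proof}

Theorem \ref{zeros} asserts an inclusion only: $W_{\psi}\NN$ may have further
zeros.

\section{Special affine ensembles}

\subsection{Hyperbolic Maass-Landau levels}

Let
\begin{equation}
\mathcal{F}\psi(\xi)=\xi^{\frac{\alpha}{2}}e^{-\xi}q(\xi),\qquad\xi>0,
\label{Laguerre}
\end{equation}
where $\alpha>0$ and $q$ is a non-zero polynomial. Then $\psi$ is admissible.
It is a finite linear combination of the functions
$(1-it)^{-\frac{\alpha}{2}-1-m}$, $m\geq0$. Hence
$|\psi(t)|^{2}=O(|t|^{-\alpha-2})$, and (\ref{moment}) holds. All the
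functions $\xi^{m}(\xi\partial_{\xi})^{l}\mathcal{F}\psi$ are square
integrable, so $z\mapsto\pi(z)\psi$ is smooth.

By \cite[Section 4]{ABJ}, the choice $q(\xi)=L_{n}^{\alpha}(2\xi)$, with
$\alpha=2(B-n)-1$, gives the DPP $\mathcal{X}_{B,n}$ of the $n$-th Landau
level of the Maass Laplacian with magnetic field $B$. The ground level $n=0$
is the weighted Bergman process, whose tolerance goes back to
\cite{HS,BQ,BFQ}.

\begin{corollary}
The conclusions of Theorems \ref{tolerance} and \ref{zeros} hold for every
wavelet of the form (\ref{Laguerre}). In particular they hold for
$\mathcal{X}_{B,n}$ whenever $0\leq n<B-\frac12$.
\end{corollary}

\subsection{Band-limited wavelets}

If $0\neq\mathcal{F}\psi\in C_{c}^{\infty}(0,\infty)$, then $\psi$ is a
Schwartz function and all three theorems apply. Here $K_{\psi}(z,w)=0$ when
$\im z/\im w$ is large, and $\HH$ contains non-zero functions supported in
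horizontal strips. So tolerance holds although unique continuation fails in
$\HH$.

For the Shannon wavelet, $\mathcal{F}\psi=\mathbf 1_{[1,2]}$, the integral in
(\ref{moment}) diverges logarithmically. Theorem \ref{dichotomy} applies to
it, but we do not know which of the two alternatives holds.

\section{Appendix}

\subsection{The measures $\PP_{\omega}$}

Consider a finite measure on $\Conf$ whose correlation functions satisfy
$r_{m}\leq C^{m+1}$, where $r_{0}$ is the total mass. By inclusion--exclusion,
its restriction to a bounded set $\Omega$ has, with respect to
$\sum_{m}\frac{1}{m!}(\mu^{+})^{\otimes m}$, the density
\begin{equation}
\sum_{l\geq0}\frac{(-1)^{l}}{l!}\int_{\Omega^{l}}
r_{m+l}(\mathbf w,\mathbf v)\,d(\mu^{+})^{\otimes l}(\mathbf v),
\qquad\mathbf w\in\Omega^{m}.  \label{inversion}
\end{equation}
Such a measure is thus determined by its correlation functions. Their
pointwise convergence, with $C$ fixed, implies convergence in total variation
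on each bounded set.

\begin{proposition}
\label{forms}
For every $\omega\in\bigwedge^{n}\HH$ there is a unique measure
$\PP_{\omega}$ on $\Conf$ with mass $\Vert\omega\Vert^{2}$ and correlation
functions (\ref{corr}). For every Borel set $A$ there is a contraction
$M_{A}$ such that (\ref{quadratic}) holds for all $\omega$.
\end{proposition}

\begin{proof}
Let $\HH_{N}$ be the span of the first $N\geq n$ vectors of an orthonormal
basis $(e_{m})$ of $\HH$. Let $k_{w}^{N}$ and $\omega^{N}$ be the projections
of $k_{w}$ and $\omega$ onto $\HH_{N}$ and $\bigwedge^{n}\HH_{N}$. For
$\eta\in\bigwedge^{p}\HH_{N}$,
\begin{equation*}
\int_{\Cp}\Vert\eta\wedge k_{w}^{N}\Vert^{2}d\mu^{+}(w)
=\sum_{m\leq N}\Vert\eta\wedge e_{m}\Vert^{2}=(N-p)\Vert\eta\Vert^{2}.
\end{equation*}
Consider the measure on configurations of $N-n$ points given by the symmetric
density
\begin{equation*}
\frac{1}{(N-n)!}\,
\Vert\omega^{N}\wedge k_{w_{1}}^{N}\wedge\dots\wedge k_{w_{N-n}}^{N}\Vert^{2}.
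\end{equation*}
Integrating out one variable at a time shows that it has mass
$\Vert\omega^{N}\Vert^{2}$ and correlation functions
$\Vert\omega^{N}\wedge k_{w_{1}}^{N}\wedge\dots\wedge k_{w_{m}}^{N}\Vert^{2}$.
These are bounded by $\Vert\omega\Vert^{2}\rho^{m}$ and converge to
(\ref{corr}). By (\ref{inversion}), the restrictions to bounded sets converge
to a consistent family of positive measures, which defines $\PP_{\omega}$.

Comparison of correlation functions gives
\begin{equation*}
\PP_{\omega+\omega'}+\PP_{\omega-\omega'}=2\PP_{\omega}+2\PP_{\omega'},
\qquad\PP_{c\omega}=|c|^{2}\PP_{\omega}\quad(c\in\mathbb{C}).
\end{equation*}
Since $0\leq\PP_{\omega}(A)\leq\Vert\omega\Vert^{2}$, the function
$\omega\mapsto\PP_{\omega}(A)$ is the quadratic form of a positive
contraction. Take $M_{A}$ to be its square root.
\end{proof}

\subsection{The exchange property}

\begin{proposition}
\label{exchange}
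Let $\Omega$ be bounded and $j=j_{\Omega}$. For $\Lambda_{\Omega}$-almost
every $Z$ and almost every $(z,w,v,v')\in\Omega^{4}$, if $j(Z\cup\{z,w\})>0$
and $j(Z\cup\{v,v'\})>0$, then $j(Z\cup\{v,w\})>0$ or $j(Z\cup\{v',w\})>0$.
\end{proposition}

\begin{proof}
Fix the configuration outside $\Omega$ and omit it from the notation. Let
$F=Z\cup\{z,w,v,v'\}$ and $n=\#Z+2$. Outside a null set, $F$ has $n+2$ points
and (\ref{Janossy}) holds for all its $n$-point subsets $\xi$. Put
$I_{1}=\{i:\lambda_{i}=1\}$. Since $\sum\lambda_{i}<\infty$, we have
$j(\xi)>0$ if and only if $\det(\varphi_{i}(y))_{i\in I,y\in\xi}\neq0$ for
some $I\supset I_{1}$ with $n$ elements. In particular $\#I_{1}\leq n$.

Complete $(\varphi_{i})_{i\in I_{1}}$ to a list $g_{1},\dots,g_{n}$ by adding
linear combinations, with indeterminate coefficients, of finitely many of the
remaining eigenfunctions. If enough eigenfunctions are used, then for each
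$\xi$ the determinant $\det(g_{i}(y))_{i\leq n,y\in\xi}$ is a non-zero
polynomial in the coefficients if and only if $j(\xi)>0$. Choose coefficients
at which none of these finitely many non-zero polynomials vanishes. Then
$j(\xi)>0$ if and only if the vectors $(g_{1}(y),\dots,g_{n}(y))$, $y\in\xi$,
form a basis of $\mathbb{C}^{n}$.

The vectors attached to $Z\cup w$ are independent, so they span a hyperplane.
It cannot contain the basis attached to $Z\cup\{v,v'\}$. Hence the vector of
$v$ or that of $v'$ lies outside it.
\end{proof}

\subsection{A Hilbert--Schmidt norm}

\begin{proposition}
\label{HS}
With $u$ and $U$ as in (\ref{symbol}), the operator
$UV-Vu:H^{2}(\Cp)\rightarrow L^{2}(\Cp,\mu^{+})$ satisfies
\begin{equation*}
\Vert UV-Vu\Vert_{HS}^{2}\leq\frac{2\pi^{2}}{C_{\psi}}
\int_{\R}|t|\,|\psi(t)|^{2}\,dt .
\end{equation*}
\end{proposition}

\begin{proof}
The operator is the restriction to $H^{2}(\Cp)$ of the integral operator on
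$L^{2}(\R)$ with kernel
\begin{equation*}
(x+is,t)\mapsto C_{\psi}^{-\frac12}\big(u(x)-u(t)\big)\,
s^{-\frac12}\,\overline{\psi\Big(\frac{t-x}{s}\Big)} .
\end{equation*}
For $\pm(t-x)>0$, the substitution $y=|t-x|/s$ gives
\begin{equation*}
\int_{0}^{\infty}\Big|\psi\Big(\frac{t-x}{s}\Big)\Big|^{2}\frac{ds}{s^{3}}
=\frac{1}{(t-x)^{2}}\int_{0}^{\infty}y\,|\psi(\pm y)|^{2}\,dy .
\end{equation*}
Moreover,
\begin{equation*}
\frac{|u(x)-u(t)|^{2}}{(t-x)^{2}}=\frac{4}{(1+x^{2})(1+t^{2})},
\end{equation*}
and this function has integral $2\pi^{2}$ over each of the half-planes $t>x$
and $t<x$. The squared $L^{2}$ norm of the kernel is therefore the stated
bound.
\end{proof}

\end{document}
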